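# The Colonel Blotto Gladiator Game with an Arbitrary Tullock Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the gladiator game two coaches divide fixed amounts of strength among their teams, which then fight duels until one team is eliminated. Rinott, Scarsini and Yu described the pure equilibria when strength $a$ beats strength $b$ with probability $a/(a+b)$, and left open the rule $a^\gamma/(a^\gamma+b^\gamma)$. We determine the form of the pure equilibria for every $\gamma>0$. For $\gamma\le1$, equal division is strictly dominant for one of the teams. If $\gamma<1$, the other team uses at most two distinct strengths. If $\gamma=1$, the number of gladiators it arms is an explicit quantity, rounded up or down. For $\gamma\ge1$, pure equilibria correspond to saddle points of an explicit finite matrix. These may fail to exist, but for $\gamma>\log_2(1+\sqrt2)$ they always exist, and in that range we list all equilibria. The proofs rest on extremal results for weighted sums of exponential random variables.

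## 1 Introduction

The Colonel Blotto game goes back to Borel (1921) and Gross and Wagner (1950). Two players spread their resources over several battlefields, and each field goes to the larger force. Roberson (2006) treated unequal budgets, and Friedman (1958) studied fields that are won with probability proportional to the forces. Recently Kuang, Lu and Zhu (2026) solved an allocation game in which a team must win a given number of battles between fixed pairs of players. Their battles may follow the rule $a^\gamma/(a^\gamma+b^\gamma)$ of Tullock (1980) with $\gamma\le1$.

In the gladiator model of Kaminsky, Luks and Nelson (1984) the pairs are not fixed, since the winner of each duel fights again. Rinott, Scarsini and Yu (2012), henceforth RSY, let the coaches allocate strength and analyzed the case $\gamma=1$. They proved that in a pure equilibrium the stronger team divides its strength equally, and the weaker team divides it equally within a subset. They found the size of this subset when the budgets are close or far apart. They also treated the limits $\gamma=0$ and $\gamma=\infty$, and left all other exponents open. We know of no later work on those cases.

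We prove the following, for all team sizes and budgets.

1. If $\gamma\le1$, equal division is strictly dominant for the team with the larger value of $(\text{size})^{1-\gamma}(\text{budget})^\gamma$. Hence a pure equilibrium exists.
2. If $\gamma<1$, the other team arms all its members, with at most two distinct strengths. When there are two, the larger goes to one gladiator or to fewer than $2\gamma/(1-\gamma)$ gladiators.
3. If $\gamma=1$, a formula gives the size of the weaker team's subset, up to rounding.
4. If $\gamma\ge1$, every best response to a pure strategy is an equal division within a subset. This reduces the search for pure equilibria to a finite matrix.
5. If $\gamma>\log_2(1+\sqrt2)$, a pure equilibrium exists and the team with the smaller budget arms a single gladiator. This constant cannot be lowered.

For $1<\gamma\le\log_2(1+\sqrt2)$ we characterize only the pure equilibria, and we give an example that has none.

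The underlying problem is to maximize the probability that one weighted sum of exponential variables exceeds another. Bock et al. (1987), Székely and Bakirov (2003) and Yu (2017) compare the distributions of such sums when the weights have a fixed total. Under that constraint, the optimal nonzero weights were shown to be equal by Abbe, Huang and Telatar (2013) for a constant threshold, and by RSY for a Gamma threshold. Here we need a constraint on the $p$-th powers of the weights, and thresholds with unequal weights. For moments under a quadratic constraint, see Brazitikos, Tang and Tkocz (2026).

We borrow from Székely and Bakirov, Abbe et al. and RSY the device of expressing derivatives through additional exponential summands. RSY also use total positivity, in order to compare modes. Our main step is to combine determinant inequalities of orders two and three with Euler's identity for homogeneous functions.

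Section 2 defines the game and Section 3 states the results. The probability inequalities appear in Section 4 and the proofs in Section 5. Section 6 concerns monotonicity of the value, and Section 7 gives examples and open questions.

## 2 The model

Teams $A$ and $B$ have $m$ and $n$ gladiators and budgets $c_A,c_B>0$. They simultaneously choose allocations $\boldsymbol a\in\mathbb R_+^m$ and $\boldsymbol b\in\mathbb R_+^n$ with $\sum a_i=c_A$ and $\sum b_j=c_B$.

Gladiators enter the arena in a fixed order. In each duel, independently of the past, strength $a$ beats strength $b$ with probability
$$\frac{a^\gamma}{a^\gamma+b^\gamma},\qquad \gamma>0 .$$
A duel between two zero strengths is settled by a coin, which does not affect the final outcome. The loser is eliminated, and the winner meets the next opponent with unchanged strength. A team loses when it has nobody left.

Let $G(\boldsymbol a,\boldsymbol b)$ be the probability that $A$ wins. The game is zero-sum, with payoff $G-\frac12$ to $A$.

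An allocation is *$r$-flat* if it divides the budget equally among exactly $r$ gladiators. It is *flat* if it is $r$-flat for some $r$, and *uniform* if it divides the budget equally among the whole team.

## 3 Main results

Put
$$C_A=m^{1-\gamma}c_A^\gamma,\qquad C_B=n^{1-\gamma}c_B^\gamma,\qquad \gamma_0=\log_2(1+\sqrt2)=1.2715\ldots$$
When an $r$-flat allocation of $A$ meets an $s$-flat allocation of $B$, all duels between armed gladiators have the same odds. So $A$ wins with the negative binomial probability
$$P_{r,s}=T_{r,s}\Big(\Big(\frac{rc_B}{sc_A}\Big)^{\gamma}\Big),\qquad T_{r,s}(u)=\sum_{j=0}^{r-1}\binom{s+j-1}{j}\frac{u^j}{(1+u)^{s+j}}. \tag{3.1}$$

**Theorem 3.1.**

**(a)** Let $\gamma\le1$ and $C_A\le C_B$. The uniform allocation $\boldsymbol b^*$ is strictly dominant for $B$. Hence a pure equilibrium exists. The equilibria, pure or mixed, are exactly the profiles in which $B$ plays $\boldsymbol b^*$ and $A$ uses only best responses to $\boldsymbol b^*$.

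**(b)** Let $\gamma<1$. Every best response to $\boldsymbol b^*$ has positive coordinates, which take at most two distinct values. If they take two, the number $k$ of larger coordinates satisfies
$$k=1\qquad\text{or}\qquad k<\frac{2\gamma}{1-\gamma}.$$
In particular $k=1$ when $\gamma\le1/2$.

**(c)** Let $\gamma=1$. Every best response to $\boldsymbol b^*$ is $r$-flat for some $r$. If $(n-1)c_B\le nc_A$, then $r=m$. Otherwise $r\in\{\lfloor\rho\rfloor,\lceil\rho\rceil\}$, where $\rho$ is the point of $[1,m]$ nearest to
$$\rho_0=\frac{(n-1)c_B}{3\,[(n-1)c_B-nc_A]}.$$

**(d)** Let $\gamma\ge1$. Every best response to an allocation is flat. The pure equilibria are exactly the pairs of an $r$-flat and an $s$-flat allocation such that
$$P_{r',s}\le P_{r,s}\le P_{r,s'}\qquad\text{for all } 1\le r'\le m,\ 1\le s'\le n .$$

**(e)** Let $\gamma>\gamma_0$ and $c_A\le c_B$. The equilibria, pure or mixed, are exactly the profiles in which $A$ uses only $1$-flat allocations and $B$ uses only $s$-flat allocations with
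$$s\in\arg\max_{1\le j\le n}\ j\log\Big(1+\Big(\frac{c_B}{jc_A}\Big)^\gamma\Big).$$
For every $\gamma<\gamma_0$ there are games in which this conclusion fails.

The inequalities $C_A\le C_B$ in (a) and $c_A\le c_B$ in (e) only fix the names of the teams.

At $\gamma=1$ we recover Theorem 3.1 of RSY. Their two explicit regimes are $(n-1)c_B\le nc_A$ and $\rho_0\le1$. Their large-$n$ regime has $\rho_0<2$, where it remains only to compare the limits of $P_{1,n}$ and $P_{2,n}$. Between these regimes their proof gives an optimal $r\le\lceil3\rho_0-2\rceil$. For $m=n=20$, $c_A=100$ and $c_B=110$, that bound excludes nothing, while (c) gives $r\in\{7,8\}$.

The value of the game can be read off from (a), (c) and (e).

**Corollary 3.2.** Let $c_A\le c_B$.

**(a)** If $\gamma=1$ and $(n-1)c_B>nc_A$, the value is $\max\{P_{\lfloor\rho\rfloor,n},P_{\lceil\rho\rceil,n}\}-\frac12$.

**(b)** If $\gamma>\gamma_0$, the value is $\min_{1\le s\le n}\big(1+(c_B/(sc_A))^\gamma\big)^{-s}-\frac12$.

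For $\gamma<1$, the value is found from at most $\max\{1,2\gamma/(1-\gamma)\}$ optimizations in one real variable, whatever the sizes of the teams.

## 4 Probability inequalities

Throughout, $X_i,Y_j,Z,Z'$ are independent standard exponential variables. The following result is the case $\gamma=1$ applied to the strengths $a_i^\gamma$ and $b_j^\gamma$.

**Proposition 4.1** (Kaminsky, Luks and Nelson, 1984)**.**
$$G(\boldsymbol a,\boldsymbol b)=\mathbb P\Big(\sum_i a_i^\gamma X_i>\sum_j b_j^\gamma Y_j\Big).$$

We call $w_i=a_i^\gamma$ and $v_j=b_j^\gamma$ the *weights*. With $p=1/\gamma$, the budget constraint of $A$ becomes $\sum w_i^p=c_A$. Once the opponent's zero weights are discarded, best responses are described by the next theorem.

**Theorem 4.2.** Fix $p,c>0$ and $v_1,\dots,v_n>0$. Let $\boldsymbol w$ maximize
$$F(\boldsymbol w)=\mathbb P\Big(\sum_{i=1}^m w_iX_i>\sum_{j=1}^n v_jY_j\Big)\quad\text{subject to}\quad w_i\ge0,\ \ \sum_i w_i^p=c .$$

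**(a)** If $p\ge1$ and $m(c/m)^{1/p}\ge\sum_j v_j$, then all $w_i$ are equal.

**(b)** If $p\le1$, then all nonzero $w_i$ are equal.

**(c)** If $p>1$, then all $w_i$ are positive. If in addition all $v_j$ are equal, the $w_i$ take at most two values. When they take two, the multiplicity $k$ of the larger satisfies $k=1$ or $k(p-1)<2$.

**(d)** If all $v_j$ equal $v$, and the nonzero $w_i$ are $r\ge2$ copies of $w$, then $(r+n)v\le p(r+1)(w+v)$.

## 5 Proofs of the main results

We first prove three lemmas, then Theorem 4.2, and finally Theorem 3.1.

Square brackets denote divided differences. Thus $g[x,t]=(g(x)-g(t))/(x-t)$ and $g[x,x]=g'(x)$, and similarly for higher orders.

For a nonzero $\boldsymbol w\in\mathbb R_+^m$, write $\boldsymbol\lambda=(w_1,\dots,w_m,-v_1,\dots,-v_n)$ and $Q=\sum w_iX_i-\sum v_jY_j$. The density $f$ of $Q$ is positive, bounded and continuous. Its characteristic function $\hat f(\xi)=\prod_l(1-\mathrm i\lambda_l\xi)^{-1}$ is $O(\xi^{-2})$, locally uniformly in $\boldsymbol\lambda$. For $x\in\mathbb R$ define
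$$\phi(x)=\mathbb E f(-xZ)=\frac1{2\pi}\int_{\mathbb R}\frac{\hat f(\xi)}{1-\mathrm ix\xi}\,d\xi,\qquad \psi(x)=\frac1{\phi(x)} . \tag{5.1}$$
So $\phi(x)$ is the density of $Q+xZ$ at zero. Both $\phi$ and $\psi$ are positive and continuous on $\mathbb R$, and smooth away from $0$. For $x>0$ put
$$e(x)=1-\frac{x\psi'(x)}{\psi(x)}.$$

**Lemma 5.1.** The function $F$ is continuously differentiable in $\boldsymbol\lambda$ and smooth in its nonzero coordinates. For fixed $x>0$,
$$\frac{\partial F}{\partial\lambda_l}=\phi(\lambda_l),\qquad \frac{\partial\phi(x)}{\partial\lambda_l}=\phi[x,\lambda_l]. \tag{5.2}$$
With $y_l=\lambda_l\phi(\lambda_l)$,
$$\sum_l y_l=0,\qquad \sum_l y_l\,\psi[x,\lambda_l]=e(x). \tag{5.3}$$
If all $v_j$ equal $v$, then, with $\beta(x)=x(x+v)/\psi(x)$,
$$(x+v)e(x)=nv-\sum_i w_i+\sum_i\beta(w_i)\,\psi[x,w_i]. \tag{5.4}$$

*Proof.* Fourier inversion gives $F=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}\hat f(\xi)\,d\xi/\xi$. Differentiation in $\lambda_l$ multiplies $\hat f$ by $\mathrm i\xi/(1-\mathrm i\lambda_l\xi)$, which is bounded if $\lambda_l\neq0$. Dominated convergence gives the stated regularity and (5.2), as in Lemmas 1 and 2 of Abbe et al. (2013).

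The function $F$ is homogeneous of degree $0$ in $\boldsymbol\lambda$, and $\phi(x)$ is homogeneous of degree $-1$ in $(\boldsymbol\lambda,x)$. Euler's identity gives $\sum y_l=0$ and
$$x\phi'(x)+\sum_l\lambda_l\phi[x,\lambda_l]=-\phi(x).$$
Since $\phi[x,t]=-\phi(x)\phi(t)\psi[x,t]$, this is the second identity in (5.3).

For (5.4), multiply
$$(x+v)\psi[x,\lambda_l]=\psi(x)-\psi(\lambda_l)+(\lambda_l+v)\psi[x,\lambda_l]$$
by $y_l$ and sum over $l$. ∎

**Lemma 5.2.**

**(a)** The function $\psi$ is convex on $\mathbb R$. On $(0,\infty)$ it is affine and strictly increasing if $n=1$, and strictly convex if $n\ge2$.

**(b)** If $n\ge2$ and $0<x_1<x_2$, then $S(t)=\psi[x_1,x_2,t]$ is positive and $1/S$ is convex on $\mathbb R$.

*Proof.* A kernel $L$ is *totally positive* if $\det[L(s_i,t_j)]\ge0$ for all increasing sequences $(s_i)$ and $(t_j)$ of equal length. We use three standard facts (Karlin, 1968):

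- The kernel $\exp(st)$ is totally positive.
- So is $g(s-t)$, when $g$ is the density of a nonzero multiple of $Z$.
- If $L_1$ and $L_2$ are totally positive, so is $\int L_1(s,u)L_2(u,t)\,du$.

By the last two facts, $f(s-t)$ is totally positive.

For $x,s\ne0$, let $R(x,s)$ be the density of $xZ$ at $s$. It vanishes when $x$ and $s$ have opposite signs, and otherwise equals $|x|^{-1}\exp(-s/x)$. Since $-1/x$ increases on each half-line, $R$ is block diagonal with totally positive blocks. Hence $R$ is totally positive.

Now let $K(x,t)=\mathbb Ef(-xZ-tZ')$. For $x,t\neq0$,
$$K(-x,t)=\iint R(x,s)f(s-u)R(t,u)\,ds\,du .$$
So $K(-x,t)$ is totally positive, and by continuity this holds on all of $\mathbb R^2$. Reversing two or three rows is an odd permutation. Therefore the determinants of $K$ of orders two and three, with increasing arguments, are nonpositive. Fourier inversion gives $K(0,t)=\phi(t)$ and, for $x\ne0$,
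$$K(x,t)=\phi(t)+x\phi[x,t]=\phi(t)\big(1-x\phi(x)\psi[x,t]\big).$$

(a) The determinants with rows $0$ and $x$, taken in increasing order, show that $\psi[x,\cdot]$ is nondecreasing for every $x\neq0$. Hence $\psi$ is convex.

For $z>0$ we have $\phi(1/z)/z=\int_{-\infty}^0f(s)\exp(zs)\,ds$. Expand $\mathbb E\exp(zQ)=\prod_l(1-\lambda_lz)^{-1}$ in partial fractions. The integral is the sum of the principal parts at the poles $-1/v_j$, so it is a rational function with exactly $n$ poles, counted with multiplicity.

If $n=1$, it follows that $\psi(x)$ is a positive multiple of $x+v_1$ for $x>0$. In general, if $\psi$ is affine on a subinterval of $(0,\infty)$, the rational function is the reciprocal of an affine function. This forces $n=1$.

(b) By (a), $\psi$ is convex and is not affine on $[x_1,x_2]$, so $S>0$. Take rows $0,x_1,x_2$ and columns $t_1<t_2<t_3$. Listing the rows of each determinant, we obtain
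$$\det\big[\,1;\ \psi[x_1,t_j];\ \psi[x_2,t_j]\,\big]\le0 .$$
Here $\psi[x_2,t]-\psi[x_1,t]=(x_2-x_1)S(t)$ and $\psi[x_1,t]=\psi[x_1,x_2]+(t-x_2)S(t)$. Row operations give $\det[1;\ t_jS(t_j);\ S(t_j)]\le0$.

Divide column $j$ by $S(t_j)$ and exchange the first and third rows. The result is $\det[1;\ t_j;\ 1/S(t_j)]\ge0$, which is the convexity of $1/S$. ∎

From now on $\boldsymbol w$ is a maximizer in Theorem 4.2, and $q=p-1$. The distinct positive values among the $w_i$ are called *levels*.

**Lemma 5.3.** There is $\kappa>0$ such that, with $\omega(x)=\kappa x^{-q}$ and $\varepsilon=\omega-\psi$, every level $x$ satisfies
$$\varepsilon(x)=0,\qquad e(x)-p=\frac{x\varepsilon'(x)}{\psi(x)} . \tag{5.5}$$
If the numbers $\zeta_i$, indexed by the positive coordinates of $\boldsymbol w$, sum to zero, then
$$\sum_i\varepsilon'(w_i)\zeta_i^2\le\sum_{i,j}\psi[w_i,w_j]\zeta_i\zeta_j . \tag{5.6}$$
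In particular, $\varepsilon'\le0$ at every repeated level. Moreover, for any levels $x_1<x_2$, the functions $S=\psi[x_1,x_2,\cdot]$ and $U=\omega[x_1,x_2,\cdot]$ satisfy
$$2\big(S(x_1)-S(x_2)\big)\le U(x_1)-U(x_2). \tag{5.7}$$

*Proof.* We vary only the positive coordinates. By (5.2), the Lagrange condition is $\phi(w_i)=w_i^q/\kappa$, which gives (5.5).

The Hessian of the Lagrangian has entries
$$\phi[w_i,w_j]+\delta_{ij}\,(\phi-1/\omega)'(w_i)=\phi(w_i)\phi(w_j)\big(\delta_{ij}\,\varepsilon'(w_i)-\psi[w_i,w_j]\big).$$
It is negative semidefinite on the tangent space of the constraint. That space contains the vector $(\psi(w_i)\zeta_i)_i$, and (5.6) follows.

Now take $\zeta=(1,-1)$ on two coordinates and zero elsewhere. If both are at level $x$, we get $\varepsilon'(x)\le0$. If they are at $x_1<x_2$, use $\varepsilon[x_1,x_2]=0$ and the identity
$$g'(x_1)+g'(x_2)-2g[x_1,x_2]=(x_2-x_1)^2g[x_1,x_1,x_2,x_2].$$
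This gives $(\omega-2\psi)[x_1,x_1,x_2,x_2]\le0$, which is (5.7). ∎

### Proof of Theorem 4.2

**(a)** First let $p=1$, and suppose that $x=\min w_i$ is smaller than $x'=\max w_i$. The Kuhn–Tucker conditions give $\psi(x)\ge\kappa=\psi(x')$. By convexity, $\psi(-v_j)\ge\psi(x)\ge\kappa$.

If $\psi(-v_j)=\kappa$, then $\psi$ is constant on $[-v_j,x']$, which Lemma 5.2(a) excludes. So (5.3) gives
$$\frac c\kappa=\sum_j\frac{v_j}{\psi(-v_j)}<\frac1\kappa\sum_jv_j ,$$
contrary to the hypothesis.

Now let $p>1$ and $C=m(c/m)^{1/p}$. A feasible vector with unequal coordinates has sum less than $C$. Scaling it up to sum $C$ strictly increases $F$. By the case $p=1$, the new value is at most $F(C/m,\dots,C/m)$, and this last vector is feasible.

**(b)** Suppose that there are levels $x_1<x_2$, and define $S$ and $U$ as in Lemma 5.3. The function $\omega(x)=\kappa x^{1-p}$ is concave and $\omega'''\ge0$. Hence $U(x_1)\le U(x_2)$, with strict inequality if $p<1$.

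Let $n=1$. If $p=1$, then $\varepsilon$ is strictly decreasing and cannot have two zeros. If $p<1$, then $S(x_1)=S(x_2)=0$, which contradicts (5.7).

Let $n\ge2$. Then $\varepsilon$ is strictly concave, so $x_1$ and $x_2$ are the only levels and $\varepsilon'(x_1)>0>\varepsilon'(x_2)$. By (5.5), $e(x_1)>p>e(x_2)$. Taking the divided difference of (5.3) at $x_1,x_2$, and using $\sum y_l=0$, we get
$$\sum_ly_l\big(S(\lambda_l)-S(x_1)\big)=e[x_1,x_2]<0. \tag{5.8}$$

On the other hand, (5.7) gives $S(x_1)\le S(x_2)$. Since $1/S$ is convex, it follows that $S(t)\le S(x_1)$ for all $t<x_1$. As $y_l$ has the sign of $\lambda_l$, every term of the sum in (5.8) is nonnegative. This is a contradiction.

**(c)** Suppose that $w_i=0$. Raising it to a small $t>0$ requires lowering a positive coordinate by only $O(t^p)$. By (5.2), $F$ then increases by $\phi(0)t+o(t)$. So all $w_i$ are positive.

Assume now that all $v_j$ equal $v$. If $n=1$, then $\varepsilon$ is strictly decreasing and there is only one level. So let $n\ge2$, and define for $t>0$
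$$E(t)=nv-\sum_iw_i-p(t+v)+\sum_i\beta(w_i)\,\omega[t,w_i].$$
Since $\omega'''<0$, the function $E$ is strictly concave. By (5.4),
$$E(t)=(t+v)(e(t)-p)+\sum_i\beta(w_i)\,\varepsilon[t,w_i]. \tag{5.9}$$
At a level $x$ of multiplicity $k$, (5.5) turns this into
$$E(x)=(k+1)\beta(x)\varepsilon'(x). \tag{5.10}$$

**Claim 5.4.** The function $E$ takes both signs between any two consecutive levels.

*Proof.* Put $\eta=\omega/\psi-1$. Then $e(t)-p=t\eta'/(1+\eta)$ and $\varepsilon=\psi\eta$. Between the two levels, (5.9) reads
$$\eta'+D\eta=\frac{\omega E}{\psi\, t(t+v)},\qquad D(t)=\frac{\omega(t)}{t(t+v)}\sum_i\frac{\beta(w_i)}{t-w_i}.$$
Since $\omega(w_i)\beta(w_i)=w_i(w_i+v)$, the function $D$ differs from $\sum_i(t-w_i)^{-1}$ by a function that is smooth on $(0,\infty)$. So the positive integrating factor $\mu=\exp\int D$ tends to zero at both ends of the interval.

Integrating $(\mu\eta)'$ over the interval shows that $E$ has integral zero against a positive weight. Being strictly concave, $E$ is not identically zero there. ∎

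**Claim 5.5.** Suppose that there are at least two levels, and that the largest, $x$, has multiplicity $k$. If $E(x)\le0$, then $kq<2$.

*Proof.* By Claim 5.4, $E$ is positive somewhere to the left of $x$. Concavity gives $E'(x)<0$. Since $\omega$ is convex,
$$0>E'(x)=-p+\sum_i\beta(w_i)\,\omega[x,x,w_i]\ge-p+\frac k2\beta(x)\omega''(x)=-p+\frac{kpq}2\cdot\frac{x+v}{x}.$$
Hence $kq<2$. ∎

If the largest level is repeated, then $E\le0$ there, by Lemma 5.3 and (5.10). So Claim 5.5 gives the asserted bound on $k$. Also, $E$ has at most two zeros, so Claim 5.4 allows at most three levels. The next claim therefore completes the proof of (c).

**Claim 5.6.** There cannot be exactly three levels.

*Proof.* Suppose the levels are $x_0<x_1<x_2$, with multiplicities $k_0,k_1,k_2$. The function $E$ has one zero in each gap, so $E(x_1)>0>E(x_2)$. By (5.10), Lemma 5.3 and Claim 5.5,
$$\varepsilon'(x_1)>0,\qquad k_1=1,\qquad 0<q<2. \tag{5.11}$$
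Let $S=\psi[x_1,x_2,\cdot]$ and $U=\omega[x_1,x_2,\cdot]$. We shall contradict (5.7).

*Step 1: we show that $(U-2S)[x_0,x_1]\ge0$.* Put $\Pi(t)=\prod_{j=0}^2(t-x_j)$. For a function $g$ write $g_j^*=g[x_0,x_1,x_2,x_j]$, and set
$$\chi_j=\varepsilon_j^*/k_j-\psi_j^*.$$
Since $\varepsilon$ vanishes at the three levels, $\varepsilon'(x_j)=\Pi'(x_j)\varepsilon_j^*$.

In (5.6), take $\zeta_i=z_j/k_j$ on level $x_j$, where $z_0+z_1+z_2=0$. The function $\psi$ is a quadratic polynomial plus $\Pi\cdot\psi[x_0,x_1,x_2,\cdot]$, and the quadratic contributes nothing to the right side of (5.6). Hence
$$\sum_j\Pi'(x_j)\chi_jz_j^2\le0. \tag{5.12}$$

By (5.4), the function $(t+v)(e(t)-p)$ equals $\sum_jk_j\beta(x_j)\psi[t,x_j]$ plus an affine function. By (5.5), its value at $x_j$ is $\beta(x_j)\Pi'(x_j)\varepsilon_j^*$. Computing its second divided difference at $x_0,x_1,x_2$ in these two ways gives $\sum_jk_j\beta(x_j)\psi_j^*=\sum_j\beta(x_j)\varepsilon_j^*$. That is,
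$$\sum_jk_j\beta(x_j)\chi_j=0. \tag{5.13}$$

The signs of $\Pi'(x_j)$ are $+,-,+$. If $\chi_1<0$, then (5.12) with $z=(1,-1,0)$ and $z=(0,1,-1)$ forces $\chi_0<0$ and $\chi_2<0$, contrary to (5.13). So $\chi_1\ge0$. As $k_1=1$, we have $\chi_1=(U-2S)[x_0,x_1]$.

*Step 2: we show that $U^{-1/2}$ is concave on $(0,\infty)$.* Since $0<q<2$, the function $\omega(t)$ is a positive multiple of $\int_0^\infty u^{1-q}(t+u)^{-2}du$. The second divided difference of $(\cdot+u)^{-2}$ at $x_1,x_2,t$ is
$$\frac1{(x_1+u)(x_2+u)(t+u)}\Big(\frac1{x_1+u}+\frac1{x_2+u}+\frac1{t+u}\Big).$$
Also $(t+u)^{-1}=\int_u^\infty(t+s)^{-2}ds$. Therefore $U(t)=\int(t+u)^{-2}\nu(du)$ for a nonzero positive measure $\nu$ on $(0,\infty)$.

In particular $U$ is positive and strictly decreasing. The Cauchy–Schwarz inequality gives $3(U')^2\le2UU''$, which says that $U^{-1/2}$ is concave.

*Step 3: the contradiction.* Since $\varepsilon$ vanishes at all three levels, $S(x_0)=U(x_0)$. Let $S_j$ and $U_j$ denote $S(x_j)$ and $U(x_j)$ divided by this common value. Write $U_1=d^2$, with $0<d<1$.

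We have $\varepsilon'(x_1)=(x_2-x_1)(S-U)(x_1)$. So (5.11) and Step 1 give
$$d^2<S_1\le\frac{1+d^2}2 .$$
Put $\tau=(x_2-x_1)/(x_1-x_0)$ and $h(t)=\tau t/(1+\tau t)$. The function $h$ is increasing and concave on $[0,1]$, with $h(0)=0$. Lemma 5.2(b) and Step 2 give
$$\frac1{S_2}\ge\frac{1+\tau(1-S_1)}{S_1},\qquad U_2^{-1/2}\le\frac{1+\tau(1-d)}d .$$
Consequently
$$S_1-S_2\ge S_1h(1-S_1),\qquad U_1-U_2\le d^2\big[1-(1-h(1-d))^2\big]<2d^2h(1-d).$$

Finally, $S_1h(1-S_1)\ge d^2h(1-d)$. This is immediate if $S_1\le d$. If $S_1>d$, it follows from $1-S_1\ge(1-d^2)/2\ge d(1-d)$ and $h(d(1-d))\ge d\,h(1-d)$.

Thus $2(S_1-S_2)>U_1-U_2$, contrary to (5.7). ∎

**(d)** At $x=w$, identity (5.4) reads
$$(w+v)e(w)=nv-rw+r(w+v)(1-e(w)).$$
That is, $(r+1)(w+v)e(w)=(r+n)v$. The level $w$ is repeated, so Lemma 5.3 gives $e(w)\le p$. This completes the proof of Theorem 4.2. ∎

### Proof of Theorem 3.1

We use Proposition 4.1 and $p=1/\gamma$ throughout. Best responses exist by compactness.

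**(a)** By concavity, every allocation of $A$ satisfies $\sum a_i^\gamma\le C_A\le C_B$. Theorem 4.2(a), applied to team $B$, shows that $\boldsymbol b^*$ is its unique best response to that allocation. This is strict dominance, and the other assertions follow.

**(b)** This is Theorem 4.2(c).

**(c)** Best responses are flat by Theorem 4.2(b), so we only have to compare $P_{r,n}$ with $P_{r+1,n}$. The first step adapts a computation of RSY for $n\to\infty$.

Put $\theta=nc_A/c_B$ and
$$L(t)=\binom{n+r-1}{r}\frac{u^r}{(1+u)^{r+n}},\qquad\text{where } u=\frac{r+t}\theta .$$
From (3.1), $T_{r+1,n}(u)-T_{r,n}(u)=L(t)$ and $-T'_{r+1,n}(u)=(r+n)L(t)/(1+u)$. Hence
$$P_{r,n}-P_{r+1,n}=\int_0^1\frac{r+n}{r+\theta+t}L(t)\,dt-L(0).$$
Substitute $-L(0)=\int_0^1\big((1-t)L(t)\big)'dt$ and $L'/L=r/(r+t)-(r+n)/(r+\theta+t)$. We find that $P_{r,n}-P_{r+1,n}$ is a positive multiple of
$$\int_0^1\big[(n-1)(r+t)-(r+1)\theta\big]\,t\,g(t)\,dt,\qquad g(t)=\frac{(r+t)^{r-1}}{(r+\theta+t)^{r+n+1}} . \tag{5.14}$$
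If $\theta\ge n-1$, this is negative for every $r$, so $r=m$ is the only optimum.

Otherwise write $\theta=(n-1)(1-\delta)$, so that $\rho_0=1/(3\delta)$. Then (5.14) has the sign of
$$(r+1)\delta-(1-\bar t\,),$$
where $\bar t$ is the mean of the density on $[0,1]$ proportional to $tg(t)$. This is positive if $(r+1)\delta\ge1$.

If $(r+1)\delta<1$, then $\theta<n-1<\theta(r+1)/r$. For $0\le t\le1$ we get
$$1<\frac{r+n+1}{r+\theta+t}<\frac{(r+2)+\theta(r+1)/r}{(r+t)+\theta}\le\max\Big\{\frac{r+2}{r+t},\frac{r+1}r\Big\}.$$
Subtracting $(r-1)/(r+t)$ gives $0<-g'/g<3/r$. Integration by parts gives
$$\int_0^1(2-3t)\,t\,g\,dt=\int_0^1t(1-t)\Big(-\frac{g'}g\Big)\,t\,g\,dt .$$
Hence $0<2-3\bar t<3/(4r)$, and so
$$\frac13<1-\bar t<\frac13+\frac1{4r}<\frac{r+1}{3r}.$$

It follows that $P_{r,n}<P_{r+1,n}$ whenever $r+1\le\rho_0$, and $P_{r,n}>P_{r+1,n}$ whenever $r\ge\rho_0$. This proves (c).

**(d)** By Theorem 4.2(b), all best responses are flat. So a pure equilibrium consists of flat allocations. A pair of flat allocations is an equilibrium exactly when no flat deviation is profitable.

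**(e)** By scaling, assume $c_A=1$. Put $\sigma=\sqrt2-1$, so that $\sigma=2^{-\gamma_0}=2^{\gamma_0}-2$.

A single gladiator of weight $1$ defeats a team with weights $t_i$ with probability $\prod(1+t_i)^{-1}$. Suppose that a best response to him contains two equal weights $t>0$. Pooling the two strengths cannot help, so $(1+t)^2\ge1+2^\gamma t$. Therefore
$$t\ge2^\gamma-2>\sigma. \tag{5.15}$$

By (d), the best responses of $B$ to a $1$-flat allocation are exactly the $s$-flat allocations in the statement. Fix one of them, with common weight $v$. We show that every best response of $A$ to it is $1$-flat. If not, (d) gives an $r$-flat best response with $r\ge2$, whose common weight is $w=r^{-\gamma}<\sigma$.

If $s=1$, then $v\ge1$. But (5.15), applied to $A$ after dividing all weights by $v$, gives $w/v>\sigma$. This is impossible.

If $s\ge2$, then $v>\sigma$ by (5.15). Hence $w/v<(2/r)^{\gamma_0}\le2/r$. Since $\gamma>5/4$, Theorem 4.2(d) gives
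$$\frac54\cdot\frac{r+s}{r+1}<1+\frac2r,\qquad\text{that is,}\qquad r^2+(5s-12)r<8 .$$
This leaves only $s=2$ and $r\in\{2,3\}$. In both cases we show that $A$ wins with probability less than $P_{1,2}=(1+v)^{-2}$.

*Case $r=2$.* Since $w<\sigma$, we have $P_{2,2}<\sigma^2(\sigma+3v)/(\sigma+v)^3$. Moreover
$$(\sigma+v)^3-\sigma^2(\sigma+3v)(1+v)^2=v\big[(1-3\sigma^2)v^2+(3\sigma-6\sigma^2-\sigma^3)v-2\sigma^3\big].$$
The left side vanishes at $v=\sigma$, because $(1+\sigma)^2=2$. The quadratic in brackets has a positive leading coefficient and a negative constant term, so it is positive for $v>\sigma$.

*Case $r=3$.* Since $\gamma_0>\log_34=1.2618\ldots$, we have $w<1/4$. So $P_{3,2}<(1+16v+96v^2)/(1+4v)^4$. Moreover
$$(1+4v)^4-(1+16v+96v^2)(1+v)^2=v\,(160v^3+48v^2-33v-2).$$
The cubic has exactly one positive root by Descartes' rule of signs, and it is positive at $v=2/5<\sigma$. So it is positive for $v>\sigma$.

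Thus the best responses of $A$ are exactly the $1$-flat allocations. Every pure profile in the statement is therefore an equilibrium, and since the game is zero-sum, so is every mixed one.

Conversely, equilibrium strategies of a zero-sum game are interchangeable. So any equilibrium strategy uses only best responses to the equilibrium allocations just found, and it has the stated form.

Finally, let $\gamma<\gamma_0$, $m=n\ge2$ and $c_A=c_B$. By symmetry, $A$ wins with probability $1/2$ in any equilibrium. A $1$-flat allocation wins against a $2$-flat one with probability $(1+2^{-\gamma})^{-2}<1/2$. So it is not an equilibrium strategy. ∎

## 6 Monotonicity results

For $\gamma=1$, a sufficiently weak team gains nothing from additional members. For $\gamma<1$ every member helps.

**Corollary 6.1.** If $\gamma<1$, then for all budgets the value is strictly increasing in $m$ and strictly decreasing in $n$.

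*Proof.* Let $(\boldsymbol a,\boldsymbol b)$ and $(\boldsymbol a',\boldsymbol b')$ be pure equilibria when $A$ has $m$ and $m+1$ members, respectively. They exist by Theorem 3.1(a). By Theorem 4.2(c), $(\boldsymbol a,0)$ is not a best response to $\boldsymbol b'$. Hence
$$G(\boldsymbol a,\boldsymbol b)\le G((\boldsymbol a,0),\boldsymbol b')<G(\boldsymbol a',\boldsymbol b').$$
Exchanging the teams gives the statement about $n$. ∎

## 7 Comments and extensions

The two strengths allowed by Theorem 3.1(b) do occur. Let $\gamma<1$, $m\ge2$ and $C_A\le C_B$, and suppose that
$$\gamma\,\frac{m+n}{m+1}>1+\Big(\frac{nc_A}{mc_B}\Big)^\gamma .$$
By Theorem 4.2(d), the uniform allocation is not a best response for $A$. So every equilibrium allocation of $A$ has exactly two distinct strengths. For given $\gamma$ and $m$, these conditions hold if first $n$ and then $c_B/c_A$ are taken large enough.

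The matrix in Theorem 3.1(d) need not have a saddle point. Take $m=2$, $n=3$ and $\gamma=c_B/c_A=1.19$. Evaluating (3.1) to five decimals gives
$$(P_{r,s})=\begin{pmatrix}0.44843&0.42215&0.42242\\ 0.45643&0.42292&0.42148\end{pmatrix}.$$
The largest row minimum is $0.42215$, while the smallest column maximum is $0.42242$. So this game has no pure equilibrium. The existence result of RSY thus extends to $\gamma\le1$ and to $\gamma>\gamma_0$, but not to all exponents.

Two questions remain open. The first is to describe the mixed equilibria for $1<\gamma\le\gamma_0$. Lemma 5.2 does not apply to a randomizing opponent, because mixtures need not preserve total positivity. The second is to find, for $\gamma<1$, an explicit rule for the two strengths and their multiplicities, in the spirit of Theorem 3.1(c).
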